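# Sparse Linear Codes for Three-User Multiple-Access Channels with an Imperfect Common Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari, Shirani and Pradhan used linear codes to send three sources over a Multiple-Access Channel (MAC) when the sources obey a linear relation with probability one. We ask how much rate is lost when the relation fails with a small probability $\epsilon$. We treat uniform binary sources and symmetric binary-input channels that have positive transition probabilities, favor inputs of even parity, and satisfy two further explicit inequalities. To first order, the loss is an explicit constant times $\epsilon\ln(1/\epsilon)$. The converse holds for all codes, and a sparse linear code attains it. We also revisit those authors' example, in which two sources differ with probability $\sigma$. For noise parameter $0<\delta<1/2$, we find the boundary of the transmissible sources up to $o(\sigma^2)$. Their sufficient conditions fall short of it for small $\sigma$ whenever $\delta\ne1/4$.

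## I. Introduction

Correlation between sources allows separate transmitters to coordinate their inputs to a MAC. The scheme of Cover, El Gamal and Salehi (CES) [1] does this best when the sources have a common part. Dueck [2] showed that it can be suboptimal when they only nearly have one.

For three users, Heidari, Shirani and Pradhan (HSP) [3] introduced the *additive common part*, whose basic instance is $S_3=S_1\oplus S_2$. If all users apply the same linear map, their codewords inherit this relation. This gives sufficient conditions strictly better than those of CES, which were developed further in [4].

The relation must hold with probability one. If it fails with probability $\epsilon>0$, the uniformly random generator matrix of [3] spreads the failures over about half of the channel uses. It is natural to ask what the failures cost when the code is chosen optimally.

For ordinary common parts, the established remedy is an inner code of fixed block length [5]–[7]. Necessary conditions based on maximal correlation are given in [8]. To our knowledge, neither line of work determines the first-order loss. Sparse generator matrices have been used in practical designs to keep the codewords of correlated senders correlated [9]. For point-to-point linear codes, parity-check density must grow logarithmically in the inverse gap to capacity [10], [11].

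In this work, we find the first-order loss for uniform binary sources over the channels of Definition 2, and over the channel of [4, Example 2]. A source letter must enter many channel uses to be decodable, but a failure at that letter spoils all of them. The best compromise is set by a Bhattacharyya distance and by divergences of the channel. We then use a sparse construction to solve the example of [3] to second order.

The proofs borrow the Fourier analysis of linearity testing [12], [13], Gallager's ensemble [10], the expansion argument of Sipser and Spielman [14], and a comparison with random codes in the manner of Shulman and Feder [15].

Section II states the problem. Sections III and IV give the necessary and the sufficient condition. Section V treats the example of [3], and Section VI concludes. Complete proofs are in the appendices.

## II. Preliminaries and Problem Statement

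### A. Notations

Logarithms are natural, $h$ is the binary entropy, $D(\cdot\|\cdot)$ is relative entropy, and $L=\ln(1/\epsilon)$. Sequences are in bold. For a triple of sequences $\underline{\mathbf s}=(\mathbf s_1,\mathbf s_2,\mathbf s_3)$, the $j$th letter is $s(j)\in\mathbb F_2^3$. Triples in $\mathcal E=\{000,011,101,110\}$ are *even*, and the others are *odd*.

The block length $n$ tends to infinity first, and $\epsilon$ or $\sigma$ tends to zero afterwards. We omit terms that are $o(n)$ in the first limit. "With high probability" refers to that limit. Typicality is strong typicality with a tolerance that vanishes slowly with $n$. The letter $c$ denotes positive constants that depend only on the channel.

### B. A Noisy Additive Common Part

**Definition 1.** An $(n,m)$ code has three encoders, each mapping $n$ letters of its own source to $m$ channel inputs, and a decoder for all three sources. A rate $\kappa$ is *achievable* if there are codes with $n\to\infty$, $n/m\to\kappa$ and vanishing block error probability.

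In Sections III and IV, $S_1,S_2$ are independent uniform bits and
$$S_3=S_1\oplus S_2\oplus Z,$$
where $Z\sim Be(\epsilon)$ is independent of $(S_1,S_2)$. A position with an odd source letter is a *defect*. Let $\kappa^*(\epsilon)$ be the supremum of the achievable rates. For $0<\epsilon<1$ the source has full support, so it has none of the common parts used in [3].

### C. Matched Channels

Let $W_x=W(\cdot|x)$, $x\in\mathbb F_2^3$, be a MAC with finite output alphabet $\mathcal Y$ and positive transition probabilities. It is *symmetric* if $\mathcal E$ acts on $\mathcal Y$ so that $W(v\cdot y|x\oplus v)=W(y|x)$ for all $v\in\mathcal E$.

Let $Q_0$ and $Q_1$ be the averages of $W_x$ over even and odd $x$. For odd $u$ and even $v\neq0$, define
$$C=D(W_0\|Q_0),\qquad \ell=C-D(W_u\|Q_0),\qquad J=D(Q_1\|Q_0),$$
$$K_u=D(W_u\|W_0),\qquad I_v=D\big(W_0\,\|\,\tfrac12(W_0+W_v)\big),$$
$$\beta=\min_{v\in\mathcal E\setminus\{0\}}\Big(-\ln\sum_y\sqrt{W_0(y)W_v(y)}\Big),\qquad \mu=\min\{\beta,K_{100},K_{010},K_{001}\}.$$

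By symmetry, $\ell$ does not depend on $u$, and $D(W_x\|Q_0)=C$ for every even $x$. For odd $x$ and $u$,
$$D(W_x\|Q_1)=C-\ell-J,\qquad D(W_x\|W_{x\oplus u})=K_u\ge J. \tag{1}$$
The first identity holds because $Q_1/Q_0$ is invariant under $\mathcal E$. The inequality follows from joint convexity.

**Definition 2.** A symmetric MAC is *matched* if

1. $\ell>0$;
2. $I_v>C/2$ for each even $v\ne0$;
3. $K_{111}\ge\mu$.

Condition 1 makes $C$ the capacity under full cooperation, attained by uniform even inputs. Condition 2 makes the sum constraint the only active one at $\epsilon=0$. Condition 3 prevents an odd triple from being too easily confused with its complement.

**Example 1.** Let even inputs pass through a quaternary symmetric channel with error probability in $(0,3/4)$. Let odd inputs give a uniform output. Then $\ell=C$ and $J=0$. For uniform even inputs, $2I_v-C=I(X_1;X_2|Y)>0$. Jensen's inequality gives $K_u=-\mathbb E_{Q_1}\ln(\sqrt{W_0W_v}/Q_1)\ge\beta$. So this channel is matched.

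## III. A Necessary Condition

Define
$$A=\frac{\ell}{\mu}+\max\Big\{1,\frac J\beta\Big\}.$$

**Proposition 1.** For every symmetric MAC with $\ell>0$ and $\beta>0$,
$$\frac{C}{\kappa^*(\epsilon)}\ge\ln4+(A-o(1))\,\epsilon L .$$

*Outline of the proof.* Each odd input costs $\ell$ nats, so a good code rarely produces one. This forces the three encoders to be close to affine maps with the same linear part. If many source letters enter fewer than $(1-\eta)L/\beta$ outputs of that map, too much uncertainty remains at the receiver. Hence a typical defect spoils at least about $L/\beta$ channel uses. Appendix A gives the proof.

## IV. A Matching Sufficient Condition

**Theorem 1.** For every matched MAC, as $\epsilon\to0$,
$$\frac{C}{\kappa^*(\epsilon)}=\ln4+(A+o(1))\,\epsilon\ln\frac1\epsilon .$$

**Remark 1.** A single encoder observing all three sources would have $1$ in place of $A$, since the source entropy is $\ln4+h(\epsilon)$. So $A-1>0$ is the price of separate encoding.

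**Remark 2.** Sparsity is forced, although the problem has no complexity constraint. Suppose $\mu=\beta$. Appendix A shows that codes attaining $A$ agree, on all but an $o(1)$ expected fraction of channel symbols, with an affine code in which almost every source letter enters $(1+o(1))L/\beta$ channel uses.

*Outline of the proof of Theorem 1.* The converse is Proposition 1. For achievability, fix a small $\eta>0$ and define $d$ and $\kappa$ by
$$d=\Big\lceil\frac{L}{\mu-4\eta}\Big\rceil,\qquad \frac C\kappa=\ln4+\epsilon\big(\ell d+\max\{L,Jd\}+2\eta d\big). \tag{2}$$
If $\mu<\beta$, then $J\le\mu$ by (1). Thus $\max\{1,J/\mu\}=\max\{1,J/\beta\}$ in all cases, and $C/\kappa=\ln4+(A+O(\eta))\epsilon L$.

Take $n$ even, and let $m$ be the least multiple of $d$ with $m\ge n/\kappa$. Let $k$ be the largest even integer not exceeding $nd/m$. Then $k=\Theta(d)$.

**Codebook Generation.** Permute $\{1,\dots,n\}$ uniformly at random and cut it into $m/d$ consecutive groups of size $k$ or $k+2$. Do this $d$ times independently, obtaining groups $G_1,\dots,G_m$. Draw $b(1),\dots,b(m)$ independently and uniformly from $\mathcal E$.

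**Encoding.** The input at time $t$ is
$$x(t)=b(t)\oplus\bigoplus_{j\in G_t}s(j).$$
User $i$ computes the $i$th coordinate from its own source. The expected fraction $p$ of odd inputs satisfies $p\le\kappa d\epsilon$.

**Decoding.** For a candidate $\underline{\mathbf s}$ with codeword $\underline{\mathbf x}$, and for $u\ne0$, put
$$\Lambda_j(\underline{\mathbf s},u)=\sum_{t:\,j\in G_t}\ln\frac{W(y(t)|x(t)\oplus u)}{W(y(t)|x(t))}.$$
Position $j$ is *stable* if, for all $u\neq 0$,
$$\Lambda_j(\underline{\mathbf s},u)<\begin{cases}-\eta d,& s(j)\text{ even},\ u\text{ even},\\ (\mu-3\eta)d,& s(j)\text{ even},\ u\text{ odd},\\ -(\mu-\eta)d,& s(j)\text{ odd},\ u\text{ odd}.\end{cases}$$
Nothing is required when $s(j)$ is odd and $u$ is even. The decoder lists every candidate that passes three tests:

- **(T1)** Its fraction of defects is typical for $Be(\epsilon)$.
- **(T2)** Its codeword is jointly typical with $\mathbf y$, for the input law with mass $(1-p)/4$ on each even triple and $p/4$ on each odd one.
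- **(T3)** It has at most $4\eta\epsilon n$ unstable positions.

Appendix B shows that, with high probability, the list contains the true source and has at most $4e^{12\eta\epsilon Ln}$ members.

Each user then sends a random hash of its source, of length $13\eta\epsilon Ln$ nats, while the others send $0$. Since $K_u>0$, this takes $O(\eta\epsilon Ln)$ further channel uses. By the union bound, the hashes identify the true member with high probability. We fix a good realization of the code and let $\eta\to0$.

The next channel meets Condition 2 only with equality for two values of $v$. Appendix C extends the proof to it.

**Proposition 2.** Consider the MAC of [4, Example 2]. On even inputs, $X_1$ and $X_2$ pass through independent binary symmetric channels with crossover probability $\alpha\in(0,1/2)$. On odd inputs, the output is uniform. The formula of Theorem 1 holds with $C=2(\ln2-h(\alpha))$ and
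$$A=1+\frac{C}{-\ln\big(2\sqrt{\alpha(1-\alpha)}\big)} .$$

## V. Improvements over the HSP Scheme

Sparse maps can help even when the additive relation is exact.

**Example 2** ([3, Example 2]). Let $S_1\sim Be(\sigma)$ and $S_3\sim Be(\gamma)$ be independent, with $\gamma\le1/2$, and let $S_2=S_1\oplus S_3$. The inputs are binary, and
$$Y=R+N \pmod 4,\qquad R=(X_1\oplus X_2)+X_3\in\{0,1,2\}.$$
The noise $N$ has law $(\frac12-\delta,\frac12,\delta,0)$. We take $0<\delta<\frac12$. There is one channel use per source letter.

Let $\Gamma(\sigma)$ be the supremum of $h(\gamma)$ over the transmissible sources. Put
$$C_0=\ln4-H(N),\qquad \lambda=\max\{\delta,\tfrac12-\delta\},\qquad \omega=\tfrac14\big(1+(1-4\delta)^2\big).$$
The argument of [3] gives $\Gamma(\sigma)\to C_0$ as $\sigma\to0$.

**Theorem 2.** In Example 2, as $\sigma\to0$,
$$\Gamma(\sigma)=C_0-h(\sigma)-\Big(\frac{\omega}{\lambda^2}+o(1)\Big)\sigma^2 .$$

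**Lemma 1.** If the source of Example 2 satisfies the conditions of [3, Theorem 1] or [4, Theorem 1], then
$$h(\gamma)\le C_0-h(\sigma)-(16\omega-o(1))\sigma^2 .$$

The proofs are in Appendices D and E.

**Remark 3.** If $\delta\ne1/4$, then $\lambda>1/4$, so the HSP conditions are not necessary for any sufficiently small $\sigma>0$. The source $S_1$ is conveyed by rare deliberate parity violations, and these are more informative at one value of $X_3$ than at the other. A dense matrix hides $X_3$ from user 2. A sparse one lets user 2 predict it.

## VI. Conclusion

For uniform binary sources over matched channels, we found the first-order cost of a noisy additive common part and attained it with a sparse linear code. A related construction gives the second-order boundary in the example of [3]. Extending Theorem 1 to larger fields, biased sources or asymmetric channels remains open.

## Appendix A: Proof of Proposition 1

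Consider codes with vanishing error. We may assume $mC\le n(\ln4+(A+1)\epsilon L)$. Let $p_t$ be the probability that $X(t)$ is odd, and let $P=\sum_tp_t$. Fano's inequality gives
$$n(\ln4+h(\epsilon))\le\sum_t\mathbb E\,D(W_{X(t)}\|Q_0)=mC-\ell P. \tag{3}$$
Hence $m=\Theta(n)$ and $P=O(\epsilon Ln)$.

Next condition on $(\mathbf S_2,\mathbf S_3)$. As reference law at time $t$, use the output law of the even triple $(X_2\oplus X_3,X_2,X_3)$. This gives $nh(\epsilon)\le K_{100}P$. Treating the other users in the same way,
$$nh(\epsilon)\le P\min\{K_{100},K_{010},K_{001}\}. \tag{4}$$

**Step 1: The encoders are nearly affine.** Call $t$ *light* if $p_t\le L^{-2}$. At most $L^2P=O(\epsilon L^3n)$ times are not light.

Fix a light $t$ and let $F_i=(-1)^{X_i(t)}$, a function of $\mathbf S_i$. As in [13], Fourier expansion gives
$$1-2p_t=\sum_{\mathcal A\subseteq\{1,\dots,n\}}\hat F_1(\mathcal A)\hat F_2(\mathcal A)\hat F_3(\mathcal A)(1-2\epsilon)^{|\mathcal A|}.$$
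By Cauchy–Schwarz and Parseval, each $i$ has a set $\mathcal A^{(i)}$ with
$$|\hat F_i(\mathcal A^{(i)})|\,(1-2\epsilon)^{|\mathcal A^{(i)}|}\ge1-2p_t.$$
So, with probability at least $1-p_t$, $X_i(t)$ equals an affine function $X_i'(t)$ with support $\mathcal A^{(i)}$.

The triple $X'(t)$ is odd with probability at most $4p_t<1/2$. That probability would be at least $1/2$ if the three supports differed, or if the constant terms had odd sum. Thus there is one common support $\mathcal A_t$, and the parity of $X'(t)$ is $a_t=\bigoplus_{j\in\mathcal A_t}Z(j)$. Moreover,
$$\tau_t:=\Pr\{a_t=1\}=\tfrac12\big(1-(1-2\epsilon)^{|\mathcal A_t|}\big)\le p_t.$$
Since $\tau_t\le L^{-2}$, we have $\tau_t=(1-o(1))\epsilon|\mathcal A_t|$.

Let $T$ be the sum of $\tau_t$ over light $t$. Let $d_j$ be the number of light $t$ with $j\in\mathcal A_t$. Then
$$P\ge T=(1-o(1))\,\epsilon\sum_jd_j. \tag{5}$$

**Step 2: Most $d_j$ are large.** At light times, let $Y'(t)$ be a channel output for $X'(t)$. Take it equal to $Y(t)$ when $X'(t)=X(t)$, and draw it afresh otherwise. Then
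$$H(\mathbf Y|\mathbf Y')\le O(\epsilon L^3n)+\sum_{t\text{ light}}\big(h(3p_t)+3p_t\ln|\mathcal Y|\big)=O(\epsilon L^3n),$$
by concavity of $h$. Fano's inequality now gives $H(\underline{\mathbf S}|\mathbf Y',\mathbf Z)=O(\epsilon L^3n)$.

Let $v$ attain the minimum defining $\beta$. The last entropy is at least $\sum_jH_j$, where $H_j$ is the entropy of $S(j)$ given $\mathbf Y'$, $\mathbf Z$, all other source letters, and the unordered pair $\{S(j),S(j)\oplus v\}$.

With probability at least $1-d_jL^{-2}$, we have $a_t=0$ at all $d_j$ times involving $j$. By symmetry, finding $S(j)$ is then an equiprobable test between $W_0$ and $W_v$ with $d_j$ independent samples.

Chernoff's theorem [16] says that the Bayes error of this test has exponent $-\ln\min_{0\le s\le1}\sum_y W_0(y)^sW_v(y)^{1-s}$. The sum is convex in $s$. It is also symmetric about $1/2$, because $v$ exchanges the two laws. So the exponent is $\beta$.

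The conditional entropy is at least the Bayes error, which is nonincreasing in the number of samples. Hence, for fixed $\eta\in(0,1)$ and small $\epsilon$,
$$d_j\le(1-\eta)L/\beta\quad\Longrightarrow\quad H_j\ge\tfrac12\epsilon^{1-\eta/2}.$$
Only a fraction $O(\epsilon^{\eta/2}L^3)$ of the positions can therefore have such a small $d_j$. With (4) and (5),
$$T\ge(1-o(1))\frac{\epsilon Ln}\beta,\qquad P\ge(1-o(1))\frac{\epsilon Ln}\mu. \tag{6}$$

**Step 3: Conditioning on the defects.** Set $a_t=0$ when $t$ is not light. Since $a_t$ is a function of $\mathbf Z$,
$$n\ln4\le I(\underline{\mathbf S};\mathbf Y|\mathbf Z)\le\sum_t\mathbb E\,D(W_{X(t)}\|Q_{a_t}).$$
By (1), the divergence equals $C-\ell\,\mathbb 1\{X(t)\text{ odd}\}-Ja_t$, except when $a_t=1$ and $X(t)$ is even. The exception requires $X(t)\ne X'(t)$. Each $\mathbf S_i$ is independent of $\mathbf Z$, so it has probability at most $3p_t\tau_t\le3\tau_tL^{-2}$. Therefore
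$$n\ln4\le mC-\ell P-JT+o(\epsilon L)n.$$
Together with (3),
$$mC-n\ln4\ge\ell P+\max\{nh(\epsilon),JT\}-o(\epsilon L)n. \tag{7}$$
Inserting (6) proves the proposition.

For Remark 2, suppose that $\mu=\beta$ and that the codes attain $A$. Then (6) and (7) give $P\le(1+o(1))\epsilon Ln/\beta$. By (5), the average of the $d_j$ is at most $(1+o(1))L/\beta$. Step 2 gives the matching lower bound for almost every $j$, and the remark follows. ∎

## Appendix B: Proof of Theorem 1

It remains to prove the claim about the list. Let $M=\max_{x,x',y}|\ln (W_x(y)/W_{x'}(y))|$, and take
$$\eta\le\min\{1/11,\ 1/M,\ \mu/8,\ 1/(2\beta)\}.$$
Call $j\in\mathcal T$ *crowded in* $\mathcal T$ if more than $\eta^2d$ of its groups contain another element of $\mathcal T$.

**Lemma 2.** For small $\epsilon$, with high probability, every set $\mathcal T$ with $|\mathcal T|\le n/d^3$ has at most $\eta|\mathcal T|$ crowded elements.

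*Proof.* Let $w=|\mathcal T|$. In each partition, place the elements of $\mathcal T$ one at a time. An element joins a group that holds an earlier element with conditional probability at most $w(k+1)/(n-w)\le\sqrt{w/n}$.

Having more than $\eta w$ crowded elements requires at least $\eta^3wd/2$ such collisions. For large $d$, the union bound over sets of size $w\le n/d^3$ is
$$(en/w)^w\,2^{wd}\,(w/n)^{\eta^3wd/4}\le(w/n)^w.$$
The sum of these terms over $w\ge1$ tends to zero. ∎

**Lemma 3.** For small $\epsilon$, the following hold with high probability.

(a) The true source $\underline{\mathbf s}$ is listed.

(b) A listed candidate within Hamming distance $n/d^3$ of $\underline{\mathbf s}$ differs from it in at most $11\eta\epsilon n$ positions other than their common defects.

(c) For every set $\mathcal F$ of true defects,
$$\sum_{t:\,G_t\cap\mathcal F\ne\emptyset}\ln\frac{Q_1(y(t))}{Q_0(y(t))}\le Jd|\mathcal F|+\eta d\epsilon n .$$

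*Proof.* (a) Each group meets a bounded number of others. So Chebyshev's inequality gives (T1) and (T2).

Call a position *exceptional* if more than $\eta^2d$ of its groups contain a defect other than itself. Apply Lemma 2 to the defects together with up to $\epsilon n$ exceptional non-defects. This set has at most $3\epsilon n$ elements, so there are at most $3\eta\epsilon n$ exceptional positions in all.

Condition on the source and the code, and let $j$ be non-exceptional.

- If $s(j)$ is even and $u$ is odd, then $\mathbb Ee^{\Lambda_j}=1$.
- If both are even, then $\mathbb Ee^{\Lambda_j/2}\le e^{-\beta(1-\eta^2)d}$.
- If both are odd, then $\mathbb E\Lambda_j\le-(1-\eta^2)\mu d\le-(\mu-\eta/2)d$, by (1) and Condition 3.

In the first two cases, Markov's inequality bounds the probability of violating stability by $e^{-(\mu-3\eta)d}=o(\epsilon)$. In the third, Hoeffding's inequality bounds it by $o(1)$, and there are at most $2\epsilon n$ such positions. Each of these events depends on a bounded number of the others, so Chebyshev's inequality gives (T3).

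(b) Let $\mathcal T$ be the set where a listed $\underline{\tilde{\mathbf s}}$ differs from $\underline{\mathbf s}$. Suppose $j\in\mathcal T$ is stable for both and is not a common defect. With $u=s(j)\oplus\tilde s(j)$,
$$\Lambda_j(\underline{\mathbf s},u)+\Lambda_j(\underline{\tilde{\mathbf s}},u)<-2\eta d.$$
A group that meets $\mathcal T$ only in $j$ contributes zero to this sum. Any other group contributes at least $-2M$. Hence $j$ is crowded in $\mathcal T$.

So at most $\eta|\mathcal T|+8\eta\epsilon n$ elements of $\mathcal T$ are not common defects. There are at most $2\epsilon n$ common defects. Thus $|\mathcal T|\le3\epsilon n$, and (b) follows.

(c) Given the source and the code, the sum has at most $d|\mathcal F|\le2d\epsilon n$ independent terms. Each has mean at most $J$ and absolute value at most $M$. Hoeffding's inequality bounds the failure probability by $\exp(-\eta^2d\epsilon n/4M^2)$. There are at most $2^{2\epsilon n}$ sets $\mathcal F$, and $d$ is large. ∎

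By (b), at most $e^{12\eta\epsilon Ln}$ listed candidates lie within distance $n/d^3$ of the true source. We now exclude the others.

**Classifying the candidates.** Fix $\underline{\mathbf s}$ and $\underline{\tilde{\mathbf s}}$, both satisfying (T1). Call a position *special* if it is a defect of either. Let $\pi$ be the empirical law of $s(j)\oplus\tilde s(j)\in\mathcal E$ over the other positions.

All groups have even size, so adding a fixed $v\in\mathcal E$ to every letter affects none of the tests. At the cost of a factor $4$ in the list size, we may assume that $\pi(0)$ is the largest mass of $\pi$.

Fix a small constant $\rho_*>0$ depending only on the channel. Choose a subspace $\mathcal V\subseteq\mathcal E$ as follows:

- If $\pi(0)\ge1-2\rho_*$, take $\mathcal V=\{0\}$.
- Otherwise, if $\pi(\{0,v\})\ge1-\rho_*$ for some $v$, take $\mathcal V=\{0,v\}$.
- Otherwise, take $\mathcal V=\mathcal E$.

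Put $\rho=1-\pi(\mathcal V)$. Let $\theta$ be the largest value of $|\mathbb E_\pi\chi|$ over the characters $\chi$ of $\mathcal E$ that are nontrivial on $\mathcal V$, with $\theta=0$ if $\mathcal V=\{0\}$. Each such character takes both signs with probability at least $\rho_*$. So $\theta\le1-2\rho_*$.

Pinsker's inequality, applied to $\pi$ and its average over $\mathcal V$, gives
$$H(\pi)\le\ln|\mathcal V|+h(\rho)+\rho\ln3-\theta^2/2. \tag{8}$$

**Averaging over the code.** A uniformly permuted sequence is an i.i.d. sequence conditioned on its type. For pairs of letters in $\mathbb F_2^3$, that type has probability at least $(n+1)^{-64}$. Let $\varphi_t\ge0$ depend only on the letter pairs in $G_t$, on $b(t)$ and on $y(t)$. Then
$$\mathbb E\prod_t\varphi_t\le(n+1)^{64d}\prod_t\bar{\mathbb E}\varphi_t, \tag{9}$$
where $\bar{\mathbb E}$ draws the letter pairs independently from their joint type.

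Under $\bar{\mathbb E}$, a group has two or more special letters with probability $O(k^2\epsilon^2)$. Otherwise, condition on its special letter, if there is one. Then $x$ is uniform on a coset of $\mathcal E$ and independent of $x\oplus\tilde x$. The latter is a constant plus at least $k-1$ independent samples of $\pi$.

For the bounded functions used below, Fourier inversion now shows that averaging $\tilde x$ over $\tilde x\oplus\mathcal V$ changes $\bar{\mathbb E}\varphi_t$ by $O(\theta^{k-1}+k^2\epsilon^2)$. For large $k$, the term $\theta^2/2$ in (8) absorbs the contribution of $O(\theta^{k-1})$. We may therefore average over $\mathcal V$ and drop both terms.

There are only polynomially many joint types. For each type, we bound the expected number of listed candidates on the event of Lemma 3.

**Case 1: $\mathcal V\ne\mathcal E$.** Let $W^{\mathcal V}_x$ be the average of $W_{x\oplus v}$ over $v\in\mathcal V$, and take
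$$\varphi=\frac{W_{\tilde x}(y)}{\sqrt{W^{\mathcal V}_{\tilde x}(y)\,W^{\mathcal V}_x(y)}}.$$
If both codewords pass (T2), then $\sum_t\ln\varphi_t\ge m(1-p)I_{\mathcal V}$, where $I_{\{0\}}=0$ and $I_{\{0,v\}}=I_v$.

After averaging, $\bar{\mathbb E}\varphi$ is the expectation of $\sum_y(W^{\mathcal V}_x(y)W^{\mathcal V}_{\tilde x}(y))^{1/2}$, which is at most $1$. Let $B$ be the largest value of this sum over even $x,\tilde x$ with $x\oplus\tilde x\notin\mathcal V$.

Such a pair occurs with probability at least $c\min\{k\rho,1\}$. Indeed, some character trivial on $\mathcal V$ equals $-1$ with $\pi$-probability $r\in[\rho/3,\rho]$. On a sum of at least $k$ samples, it equals $-1$ with probability at least $(1-(1-2r)^k)/2$.

Let $e^{n\xi}$ count the choices of the special positions and their letters, so that $\xi=O(\epsilon L)$. By (8), (9) and Markov's inequality, the expected number of listed candidates is at most $e^{nE}$, where
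$$E=\ln|\mathcal V|-\frac{(1-p)I_{\mathcal V}}\kappa+h(\rho)+\rho\ln3+\xi-c(1-B)\min\{k\rho,1\}+O(k^2\epsilon^2). \tag{10}$$

If $\mathcal V=\{0,v\}$, the first two terms tend to $(1-2I_v/C)\ln2<0$. So $E<0$ when $\rho_*$ is small.

If $\mathcal V=\{0\}$, those terms vanish and $B=e^{-\beta}<1$. Suppose $\rho\ge1/(2d^3)$. When $k\rho\le1$, the positive terms are $O(\rho\ln d)=o(k\rho)$. When $k\rho>1$, they are smaller than $c(1-B)$ by the choice of $\rho_*$. So again $E<0$. Candidates with $\rho<1/(2d^3)$ lie within distance $n/d^3$ and have already been counted.

**Case 2: $\mathcal V=\mathcal E$.** Let $\mathcal F$ be the set of common defects, and write $|\mathcal F|=f\epsilon n$. Up to the typicality tolerance, $0\le f\le1$. Let $e_t$ indicate that $G_t$ meets $\mathcal F$, and take $\varphi_t=W_{\tilde x}(y)/Q_{e_t}(y)$. For a listed candidate, (T2) and Lemma 3(c) give
$$\sum_t\ln\varphi_t\ge m(C-\ell p)-(fJ+\eta)d\epsilon n.$$

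Let $a,\tilde a$ be the parities of $x,\tilde x$. After averaging, the conditional mean of $\varphi_t$ is $\sum_yQ_a(y)Q_{\tilde a}(y)/Q_{e_t}(y)$. If the group has at most one special letter, then $e_t=\min\{a,\tilde a\}$ and this sum equals $1$.

Here $\xi\le(1-f)\epsilon L+O(\epsilon)$. Since $p\le\kappa d\epsilon$, the exponent is at most
$$\ln4-\frac C\kappa+\epsilon\big(\ell d+(1-f)L+fJd+\eta d\big)+O(\epsilon).$$
By (2), this is at most $-\eta d\epsilon+O(\epsilon)<0$. ∎

## Appendix C: Proof of Proposition 2

Here $\ell=C$, $J=0$, $\beta=-\ln(2\sqrt{\alpha(1-\alpha)})$ and $K_u=2\beta$. Also $I_{110}>C/2=I_{101}=I_{011}$. Proposition 1 gives the converse. In Appendix B, only $\mathcal V=\{0,101\}$ and $\mathcal V=\{0,011\}$ need a new argument.

For each of these, $W^{\mathcal V}$ is a channel on $\mathbb F_2^3/\mathcal V$ that retains one of the two noisy bits. The Bhattacharyya distance between its two even inputs is $\beta=\mu$. Its divergences from odd to even inputs also equal $\beta$.

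Add to the decoder the test (T3) for $W^{\mathcal V}$. Given the source, the groups, and each $b(t)$ modulo $\mathcal V$, the outputs are independent with laws $W^{\mathcal V}_{x(t)}$. So the proofs of Lemma 3(a) and (b) apply unchanged modulo $\mathcal V$.

By (2), $(1-p)C/\kappa\ge\ln4+\epsilon L$. Hence the first two terms of (10) sum to at most $-\epsilon L/2$. Also $B=e^{-\beta}$.

If $\rho\ge1/(2d^3)$, then $E<0$, exactly as for $\mathcal V=\{0\}$. Otherwise, Lemma 3(b) modulo $\mathcal V$ leaves only candidates with $\rho=O(\eta\epsilon)$ and at most $11\eta\epsilon n$ false defects. For these, $h(\rho)+\rho\ln3+\xi=O(\eta\epsilon L)$. So $E<0$ for small $\eta$. ∎

## Appendix D: Proof of Theorem 2

Let $P_i$ be the law of $Y$ given $R=i$, and let $Q$ be uniform on $\mathbb Z_4$. Write $p=\Pr\{R=1\}$ and $2r=\Pr\{R=0\}-\Pr\{R=2\}$. Then
$$P_Y=Q+p(P_1-Q)+r(P_0-P_2).$$
The two difference vectors are orthogonal, and $2\|P_1-Q\|_2^2=\omega$. Hence, as $(p,r)\to0$,
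$$C_0-I(R;Y)=D(P_Y\|Q)=(1+o(1))\big(\omega p^2+2\|P_0-P_2\|_2^2\,r^2\big). \tag{11}$$
Pinsker's inequality gives $D(P_Y\|Q)\ge c(p^2+r^2)$ for all $(p,r)$.

Put $P_i'=(1-\sigma)P_i+\sigma Q$. Since $P_0(3)=P_2(1)=0$,
$$D(P_i\|P'_i)=O(\sigma),\quad D(P_1\|P_0')=\delta\ln\tfrac1\sigma+O(1),\quad D(P_1\|P_2')=(\tfrac12-\delta)\ln\tfrac1\sigma+O(1). \tag{12}$$

**Converse.** We may assume $C_0-h(\sigma)-h(\gamma)=O(\sigma^2)$. For the time-averaged input law, Fano's inequality gives $h(\sigma)+h(\gamma)\le I(R;Y)$. So $p$ and $r$ are $O(\sigma)$. Conditioning on $\mathbf S_3$ and using (12),
$$h(\sigma)\le\mathbb E\,D(P_R\|P'_{2X_3})\le\lambda p\ln\tfrac1\sigma+O(\sigma).$$
Thus $p\ge(1-o(1))\sigma/\lambda$, and (11) gives the upper bound.

**Achievability.** Complementing $X_1$ and $X_3$ and negating $Y$ replaces $\delta$ by $\frac12-\delta$. So assume $\lambda=\frac12-\delta$. Fix a small $\eta>0$ and set
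$$\nu=\frac{(1+3\eta)\sigma}\lambda,\qquad k=\lceil\sigma^{-1/2}\rceil,\qquad m=\lfloor(1-\sigma^{5/2})n\rfloor.$$
Choose $\gamma$ so that $h(\gamma)=C_0-h(\sigma)-(\omega+\eta)\nu^2$.

**Codebook Generation.** For each $t\le m$, sample $k$ source positions uniformly with replacement. Let $\mathbf w[t]\in\mathbb F_2^k$ be the word read from $\mathbf w$ at these positions. Draw, independently of each other and over $t$:

- a uniform linear map $g_t:\mathbb F_2^k\to\mathbb F_2$ and a uniform bit $b_t$;
- a table $\psi_t$ on $\mathbb F_2^k$ with independent $Be(\nu)$ entries;
- a table $e_t$ on $\mathbb F_2^n$ with independent $Be(2\nu)$ entries.

Put $f_t(\mathbf w)=\max\{g_t(\mathbf w[t])\oplus b_t,\ \psi_t(\mathbf w[t])\}$.

**Encoding.** At time $t$ the users send
$$X_1=g_t(\mathbf s_1[t]),\qquad X_2=f_t(\mathbf s_2)\,(1-e_t(\mathbf s_2)),\qquad X_3=f_t(\mathbf s_3).$$

For fixed typical sources, these inputs are i.i.d. over $t$. We have $\mathbf s_1[t]=0$ with probability $1-O(\sqrt\sigma)$. In that case $\Pr\{R=0\}=(1-\nu)/2$ and $\Pr\{R=1\}=\nu(1+\nu)$, and $R=1$ implies $X_3=e_t(\mathbf s_2)=1$. In every case, if the table entries used are zero, then $R$ is uniform on $\{0,2\}$.

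It follows that $p=(1+o(1))\nu$ and $r=o(\nu)$. So $I(R;Y)=C_0-(\omega+o(1))\nu^2$. Since $P_2(1)=0$, both events $\{X_3=Y=1\}$ and $\{X_3=Y=e_t(\mathbf s_2)=1\}$ have probability $(1+o(1))\lambda\nu$.

**Decoding.** List all typical candidates for which $(\tilde R,\tilde X_3,e_t(\tilde{\mathbf s}_2),Y)_{t\le m}$ is jointly typical. The true source is listed with high probability. For a competitor, let $\rho$ be the relative Hamming distance between $\tilde{\mathbf s}_3$ and $\mathbf s_3$.

**Case 1: $\rho\ge\sigma^{1/4}$.** Except with probability $4e^{-k\rho/2}=o(\sigma^2)$, the word $(\mathbf s_3\oplus\tilde{\mathbf s}_3)[t]$ lies outside the span of $\mathbf s_1[t]$ and $\tilde{\mathbf s}_1[t]$. Condition on such a sample, and on $g_t(\mathbf s_1[t])$ and $g_t(\tilde{\mathbf s}_1[t])$.

The two candidates then use independent affine bits and disjoint table entries. So $R$ and $\tilde R$ are conditionally independent. Their conditional output laws $P',\tilde P'$ differ from $P_Y$ by $O(\nu)$, and $P'$ differs from it by $o(\nu)$ when $\mathbf s_1[t]=0$. Hence
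$$\mathbb E\frac{P_{\tilde R}(Y)}{P_Y(Y)}=1+\mathbb E\sum_y\frac{(P'-P_Y)(y)\,(\tilde P'-P_Y)(y)}{P_Y(y)}+o(\sigma^2)=1+o(\sigma^2).$$
By Markov's inequality, the competitor is listed with probability at most $e^{-m(I(R;Y)-o(\sigma^2))}$. By the choice of $\gamma$, the union bound over $e^{n(h(\sigma)+h(\gamma))}$ candidates vanishes.

**Case 2: $\sigma^{5/4}\le\rho<\sigma^{1/4}$, or $\tilde{\mathbf s}_2=\mathbf s_2$ and $\sigma^3\le\rho<\sigma^{1/4}$.** We have $\{R,\tilde R\}=\{0,2\}$ with probability at least $c\min\{k\rho,1\}$. Two typical codewords have the same likelihood to first order in the exponent. So the Bhattacharyya bound shows that both are listed with probability at most $e^{-cn\min\{k\rho,1\}}$.

There are at most $e^{n(h(\rho)+h(\sigma))}$ competitors at distance $\rho$. At most $e^{nh(\rho)}$ of them have $\tilde{\mathbf s}_2=\mathbf s_2$. In the respective ranges, these exponents are $o(\min\{k\rho,1\})$.

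**Case 3: $\rho<\sigma^{5/4}$ and $\tilde{\mathbf s}_2\ne\mathbf s_2$.** There are at most $\exp\big((1+o(1))n\sigma\ln\frac1\sigma\big)$ such competitors. The bits $e_t(\tilde{\mathbf s}_2)$ are independent of $(\tilde{\mathbf X}_3,\mathbf Y)$.

To be listed, a competitor needs at most $\nu m$ times with $\tilde X_3=Y=1$. It also needs $e_t(\tilde{\mathbf s}_2)=1$ on at least $(1-\eta)\lambda\nu m$ of them. This has probability at most $2^{\nu m}(2\nu)^{(1-\eta)\lambda\nu m}$. Since $(1-\eta)(1+3\eta)>1$, the union bound vanishes.

At most $e^{nh(\sigma^3)}$ candidates remain, and all have $\tilde{\mathbf s}_2=\mathbf s_2$. User 3 separates them by sending a random hash in the remaining $n-m$ channel uses. This is possible because $h(\sigma^3)=o(\sigma^{5/2})$. Letting $\eta\to0$ completes the proof. ∎

## Appendix E: Proof of Lemma 1

We may assume $C_0-h(\sigma)-h(\gamma)=O(\sigma^2)$. Since $0<C_0<\ln2$, $\gamma$ stays bounded away from $0$ and $1/2$.

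Every pair of sources has full support, so there is no univariate common part. For a $q$-additive common part $T_i=f_i(S_i)$, the increments $\Delta_i=f_i(1)-f_i(0)$ satisfy $\Delta_1=\Delta_2=\Delta_3$ and $\Delta_1+\Delta_2=0$. Hence $q=2$.

Let $U$ collect the four auxiliaries $U_{123},U_{12},U_{13},U_{23}$. The conditions in [3] and [4] include
$$h(\sigma)+h(\gamma)\le I(X_1X_2X_3;Y|U),\qquad h(\sigma)\le I(X_1X_2;Y|S_3UV_3X_3). \tag{13}$$
Here $(V_1,V_2,V_3)$ is uniform on $\mathcal E$. This triple, $U$ and the source are independent, as in the construction of [3] and in [4, Definition 10]. Each $X_i$ is generated separately from $(S_i,V_i,U)$.

Let $p_u,r_u$ be the values of $p,r$ given $U=u$. The first inequality in (13) gives $\mathbb E(p_U^2+r_U^2)=O(\sigma^2)$. So the values of $u$ with $p_u+|r_u|$ above a small constant contribute $O(\sigma^2)$ to the second inequality. Fix any other $u$.

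Given $S_1=0$ and $S_2=S_3=s$, the input is odd with probability $O(p_u)$. Write the conditional mean of $(-1)^{X_i}$ given $V_i$ as $a_i+b_i(-1)^{V_i}$, where $|a_i|+|b_i|\le1$. Then
$$a_1a_2a_3+b_1b_2b_3\ge1-O(p_u).$$
So either all the $|a_i|$ or all the $|b_i|$ are $1-O(p_u)$, and their product is positive. The same alternative holds for both values of $s$, since the rule of user 1 does not involve $s$.

In the first alternative, $\Pr\{X_3=1\}$ is within $O(p_u)$ of $\{0,\gamma,1-\gamma,1\}$. It is also within $p_u+|r_u|$ of $1/2$, which is a contradiction.

So there are functions $c_2,c_3$ with the following property. Put $M=V_3\oplus c_3(S_3)$ and
$$E_1=X_1\oplus V_1\oplus c_2(S_2)\oplus c_3(S_3),\qquad E_2=X_2\oplus V_2\oplus c_2(S_2),\qquad E_3=X_3\oplus M.$$
Then $\Pr\{E_1=1\}=O(p_u+\sigma)$. Given any source letter, each of $E_2,E_3$ equals $1$ with probability $O(p_u)$.

Given the source letter, the $E_i$ are pairwise independent. Hence two of them equal $1$ with probability $O(p_u^2+\sigma^2)$. The input is odd exactly when $E_1\oplus E_2\oplus E_3=1$, so
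$$\Pr\{E_1=1\}+\Pr\{E_2=1\}\le p_u+O(p_u^2+\sigma^2).$$

Bound the second mutual information in (13) using the reference law $P'_{M+X_3}$. We have $X_1\oplus X_2=M\oplus E_1\oplus E_2$, and each of $E_1,E_2$ is independent of the uniform bit $M$. So the coefficients $\delta$ and $\frac12-\delta$ in (12) receive equal weight. The mutual information at $U=u$ is therefore at most
$$\Big(\frac{p_u}4+O(p_u^2+\sigma^2)\Big)\ln\frac1\sigma+O(p_u+\sigma).$$

Averaging over $U$ gives $\mathbb Ep_U\ge(4-o(1))\sigma$. Finally, $I(X_1X_2X_3;Y|U)\le I(R;Y)$, so (11) and (13) prove the lemma. ∎
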